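\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\D}{\mathcal D}
\newcommand{\Pall}{\Pi_{\mathrm{all}}}
\newcommand{\Pcoh}{\Pi_{\mathrm{coh}}}
\newcommand{\Pfull}{\Pi_{\mathrm{full}}}
\newcommand{\Rall}{R^\star_{\mathrm{all}}}
\newcommand{\Rcoh}{R^\star_{\mathrm{coh}}}
\newcommand{\Rfull}{R^\star_{\mathrm{full}}}

\begin{document}

\title{Coherent Routing Gives a Bandit Full Information:\\ Asymptotically, $T$ Pulls Yield $KT$ Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
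\maketitle

\begin{abstract}
Each of $K$ arms emits one fresh copy of an unknown quantum state per round. A learner may interact with the copy of one arm, after which all $K$ copies are lost. If the arm is chosen classically, $T$ rounds yield $T$ copies in total. We prove that if the arm may be chosen in superposition, then $T$ rounds asymptotically yield $T$ copies of \emph{every} arm: for each fixed finite-dimensional instance, the learner outputs $\rho_1^{\otimes T}\otimes\cdots\otimes\rho_K^{\otimes T}$ with vanishing trace-norm error. In fixed dimension, for states whose nonzero eigenvalues are bounded below, collecting $n$ copies of each arm with small constant error per arm takes $n+K\sqrt n$ rounds up to logarithmic factors, against order $Kn$ with classical routing. Consequently, when pseudo-regret is charged by the Born weights of the arm register and $K$ and the dimension are fixed, the minimax regret equals its full-information value up to $o(\sqrt T)$. This holds for every Lipschitz reward function on such states, and on all states when the reward is given by an effect. For a normalized effect the minimax regret is $\Theta(\sqrt{T\ln K})$ once $T\ge K^2\ln^3T$, whereas classical routing forces $\Theta(\sqrt{KT})$ even with unlimited quantum memory. A finite-time version of the method refutes a conjecture of Buchholz, K\"ubler and Sch\"olkopf on best-arm identification. The proof combines a one-round simulation of $K$ simultaneous weak interactions with a group-valued counter that absorbs identical copies through weak interactions alone.
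\end{abstract}

\section{Introduction}\label{sec:intro}

A bandit is harder than a prediction problem because the learner sees only the arm it plays. With $K$ arms and $T$ rounds, this restriction raises the minimax regret from order $\sqrt{T\ln K}$ to order $\sqrt{KT}$ \cite{ACFS02,AB09,CBL06}. When the arms are quantum systems, the restriction becomes a question of physics: \emph{if a learner can touch only one system per round, can it learn from only one system per round?}

We work in the states-as-arms setting of Ng \cite{Ng26}, where arm $k$ supplies fresh copies of an unknown state $\rho_k$. That paper shows that single-copy measurement design cannot improve the classical regret constant, and it proves a logarithmic floor for policies with arbitrary quantum memory. Both results take the choice of arm to be classical. We drop this assumption and let the learner route its probe to the arms in superposition. In each branch the probe meets one copy, once. At the end of the round all copies are discarded, whether or not they were visited.

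There are good reasons to expect nothing from this change. A disturbed copy records which arm was visited. The source cannot be run backwards, so amplitude amplification does not apply. For the standard query oracle with fresh rewards at every call, superposed queries are known to give no speedup in best-arm identification \cite{BKS24}. Our main result is that the gain is nevertheless as large as it could be. After $T$ rounds the learner holds, up to a vanishing error, all $KT$ copies that the arms have emitted.

The reason is a gap between two scales. To absorb $n$ identical copies into a memory, it suffices to couple to each of them with a strength $\lambda$ slightly above $n^{-1/2}$. One could try to imitate $K$ such couplings by visiting a random arm, but this makes an error of order $\lambda^2$ per round, which is too large. We show that one superposed visit, followed by a correction on the memory, makes an error of order $\lambda^3$. A complete correction would require a second visit, but the missing part acts only on a copy that is about to be discarded. For fixed $K$, any strength in the window $n^{-1/2}\ln n\ll\lambda\ll n^{-1/3}$ therefore serves all arms at once.

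\emph{Contributions.}
(i)~\textbf{Harvesting (Theorem~\ref{thm:harvest}).} An instance-independent policy outputs, after $n$ rounds, $n$ approximate copies of each arm. In fixed dimension the error per arm is $O(\kappa^{-1}(K^2/n)^{1/8}\ln n)$, where $\kappa$ is the smallest nonzero eigenvalue of the arm's state. No assumption on rank, degeneracy or commutation is needed.
(ii)~\textbf{Matching bounds (Theorem~\ref{thm:rounds}).} For fixed dimension, $\kappa$ and small error per arm, the number of rounds needed for $n$ copies of each arm is $n+K\sqrt n$ up to logarithmic factors. With classical routing it is $\Theta(Kn)$.
(iii)~\textbf{Collapse to full information (Theorem~\ref{thm:collapse}, Corollary~\ref{cor:linear}).} For fixed $K$, dimension and $\kappa$, and any Lipschitz reward function, the minimax regret is within $o(\sqrt T)$ of that of a learner who receives all $K$ copies in every round. For a normalized effect the eigenvalue condition can be dropped, and the benchmark is the classical full-information value.
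(iv)~\textbf{Finite-time bounds (Theorem~\ref{thm:finite}, Corollaries~\ref{cor:rate}--\ref{cor:bks}).} For effect rewards, a policy that stores one qubit per arm has regret $O(\sqrt{T\ln T}+K\ln^2T)$. For a normalized effect this gives the minimax rate $\sqrt{T\ln K}$ whenever $T\ge K^2\ln^3T$. The same method disproves the lower bound conjectured in \cite{BKS24} for reusable oracles.

\emph{Related work.} Quantum speedups for bandits have mostly relied on a unitary that prepares the reward distribution, together with its inverse \cite{WYLC21,Wan23}. With classically chosen arms the minimax regret in that model is $\Theta(K\ln(1+T/K))$ \cite{LLL26}; see also \cite{HCCC26}. We assume no such unitary. The closest work is \cite{BKS24}, which allows superposed arms with classical reward randomness; Section~\ref{sec:finite} compares the models. Our policies lie outside the classes of \cite{Ng26}, so they neither contradict its converses nor settle its open problem. Charging a superposed query by its Born weights is the cost measure of Las Vegas query complexity \cite{BY23}.

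Several ingredients have precedents. Lemma~\ref{lem:round} is a linear-combination-of-unitaries gadget \cite{CW12,CGMSY09}, and its incoherent counterpart is randomized Hamiltonian simulation \cite{Campbell19}. Its correction step is in the spirit of approximate error correction for metrology \cite{ZJ20}, and superposed paths were used to filter noise in \cite{GLMP05}. The counter of Lemma~\ref{lem:counter} is a random walk on the dual of $U(d)$ \cite{Biane91}. Started from the constant function, it is generalized phase estimation \cite{Harrow05}, and it stores copies in the compressed form used in \cite{YCE16}. Our additions are the correction that needs no second visit, the localized starting state that makes the counter's interactions weak, and the consequences above.

\section{Model and preliminaries}\label{sec:model}

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, let $\D$ be its set of states, and let $\D_\kappa\subset\D$ consist of the states whose \emph{nonzero} eigenvalues are at least $\kappa\in(0,1]$. Every state lies in some $\D_\kappa$, and pure states lie in all of them. An \emph{instance} is $\nu=(\rho_1,\dots,\rho_K)\in\D^K$. A known function $\mu:\D\to[0,1]$ defines the means $\mu_k=\mu(\rho_k)$ and the gaps $\Delta_k=\max_j\mu_j-\mu_k$. An \emph{effect reward} is $\mu(\rho)=\Tr\rho F$ with $0\preceq F\preceq I$. It is \emph{normalized} if $0$ and $1$ are eigenvalues of $F$. Positive constants $c,C$ are absolute and $c_d,C_d$ depend only on $d$; they may change between occurrences.

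\emph{Policies.} The learner has a noiseless memory, a separable Hilbert space that includes an \emph{arm register} $\mathbb C^K$. In each round every arm holds a fresh, independent copy of its state. A \emph{coherently routed policy} ($\pi\in\Pcoh$) applies a unitary
\begin{equation}\label{eq:round}
U=\sum_{k=1}^K|k\rangle\langle k|\otimes U_k,
\end{equation}
where $U_k$ acts only on the rest of the memory and on the copy of arm $k$. All $K$ copies are then discarded. Between rounds the learner applies any channel to its memory. Nothing other than \eqref{eq:round} records which arm was visited.

If the arm register is measured before every round, we recover the quantum-memory policies $\Pall$ of \cite{Ng26}: the learner can take the chosen copy by a swap, and can imitate any $U_k$ once it holds the copy. A \emph{full-information policy} ($\pi\in\Pfull$) instead receives all $K$ copies in each round, whatever its arm register contains. Thus $\Pall\subseteq\Pcoh\subseteq\Pfull$.

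\emph{Regret.} Let $P_t(k)$ be the Born weight of $|k\rangle$ in round $t$, and put
\[
N_k(T)=\sum_{t\le T}P_t(k),\qquad R(T)=\sum_k\Delta_kN_k(T).
\]
Then $\sum_kN_k(T)=T$, and on $\Pall$ this is the usual pseudo-regret. For $\Theta\subseteq\D$, write $\Rall(\Theta)$, $\Rcoh(\Theta)$ and $\Rfull(\Theta)$ for $\inf_\pi\sup_{\nu\in\Theta^K}R(T)$ over the three classes, with $T$ known to the policy.

\begin{proposition}[Preprocessing]\label{prop:pre}
Let $\mathcal N$ be a known channel between finite-dimensional systems. Any policy in $\Pcoh$ for the arms $\mathcal N(\rho_k)$ can be run on the arms $\rho_k$, with the same weights $P_t(k)$ and the same output.
\end{proposition}

\begin{IEEEproof}
In each round, assign to every arm a fresh ancilla in the memory. Let $E_k$ be a unitary dilation of $\mathcal N$ on copy $k$ and its ancilla. Replacing $U_k$ by $E_k^\dagger U_kE_k$ replaces $U$ by $E^\dagger UE$, where $E=\bigotimes_kE_k$. Discard the ancillas together with the copies. The final $E^\dagger$ then has no effect on the learner.
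\end{IEEEproof}

\emph{Imported facts.} Let $\Sym$ be the channel that applies a uniformly random permutation to $N$ systems.

(F1) \emph{Schur--Weyl duality} \cite{FH91}. We have $\mathcal H^{\otimes N}=\bigoplus_\alpha V_\alpha\otimes W_\alpha$, summed over Young diagrams with $N$ boxes and at most $d$ rows. Here $V_\alpha$ and $W_\alpha$ are irreducible for $U(d)$ and for the permutations, respectively. The operators $h^{\otimes N}$, $h\in U(d)$, span the permutation-invariant operators. Hence $\Sym(\xi)$ is determined by the numbers $\Tr\xi h^{\otimes N}$.

(F2) \emph{Jucys--Murphy elements} \cite{OV96}. The sums of transpositions $J_j=\sum_{i<j}(i\,j)$ commute. Measuring them yields a standard tableau whose first $j$ boxes form the diagram of the first $j$ systems. The value of $J_j$ is the column index minus the row index of box $j$.

(F3) \emph{Spectrum estimation} \cite{OW16}. The diagram $\alpha$ measured on $\rho^{\otimes n}$ satisfies $\mathbb E\|\alpha/n-p\|_2^2\le d/n$, where $p$ is the sorted spectrum of $\rho$.

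(F4) \emph{Convex split} \cite{ADJ17}, with Pinsker's inequality. Suppose $\tau_{BR}\preceq b\,\rho_B\otimes\tau_R$. Inserting $B$ at a uniformly random position among $n$ copies of $\rho$ gives a state within $\sqrt{2b/(n+1)}$ of $\rho^{\otimes(n+1)}\otimes\tau_R$ in trace norm.

\section{The harvesting theorem}\label{sec:harvest}

\begin{theorem}[Harvesting]\label{thm:harvest}
Let $K\ge1$, $n\ge2$ and $0<\lambda\le c_d/K$. There is an $n$-round policy in $\Pcoh$, depending only on $(d,K,n,\lambda)$, that outputs $n$ systems for each arm and has the following properties.

(a) In each round the probe goes to a freely chosen \emph{home arm}, except for a weight of at most $C_d\lambda$ per arm. The choice of home arm does not affect the output.

(b) Let $S$ be any set of arms whose states lie in $\D_\kappa$. The joint output $\omega_S$ for these arms satisfies
\begin{equation}\label{eq:harvest}
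\Big\|\omega_S-\bigotimes_{k\in S}\rho_k^{\otimes n}\Big\|_1\le C_d|S|\Big(nK\lambda^3+\frac{\ln n}{\kappa\lambda\sqrt n}\Big).
\end{equation}
If $n\ge K^2$, the choice $\lambda=c_dK^{-1/4}n^{-3/8}$ bounds the error by
\begin{equation}\label{eq:tuned}
C_d\,|S|\,\kappa^{-1}\big(K^2/n\big)^{1/8}\ln n.
\end{equation}
In particular, for every fixed instance, the trace distance between the whole output and $\bigotimes_{k=1}^K\rho_k^{\otimes n}$ tends to zero as $n\to\infty$.
\end{theorem}

\subsection{Three lemmas}

The first lemma simulates weak interactions with all arms in a single round.

\begin{lemma}[One round]\label{lem:round}
Let $H=\sum_aw_aB_a$ be a finite or countable sum with $w_a\ge0$ and $0<\Lambda:=\sum_aw_a\le\frac14$. Suppose $B_a=G_a\otimes X_a$, where $G_a$ is a Hermitian unitary on a memory register $M$ and $X_a$ is a Hermitian unitary on the copy of an arm $k(a)$. Then one round can act on $M$ exactly as the channel
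\begin{align}
\mathcal E(\xi)={}&\xi+i[H,\xi]-\gamma\,[H,[H,\xi]]\notag\\
&+\gamma^2\sum_aw_a\big(B_aH\xi HB_a-H\xi H\big)\label{eq:channel}
\end{align}
on $M$ and the copies, followed by discarding the copies. Here $\gamma\in[\frac12,\frac12+\Lambda]$ depends only on $\Lambda$. Term $a$ puts weight $2w_a$ on arm $k(a)$, and the remaining weight goes to a home arm. The home arm may be read from any register outside $M$, which is left undisturbed.
\end{lemma}

\begin{IEEEproof}
Prepare a label register in the state $\sqrt{1-2\Lambda}\,|0\rangle+\sum_a\sqrt{2w_a}\,|a\rangle$. On label $0$, go to the home arm and apply the identity. On label $a$, go to arm $k(a)$ and apply the unitary $(I+iB_a)/\sqrt2$. This has the form \eqref{eq:round}. After the arm register is uncomputed, the resulting isometry is
\[
|v\rangle\otimes I+i\sum_a\sqrt{w_a}\,|a\rangle\otimes B_a,
\]
whatever the home arm was. Here $|v\rangle=\sqrt{1-2\Lambda}\,|0\rangle+\sqrt\Lambda\,|s\rangle$ and $|s\rangle=\sum_a\sqrt{w_a/\Lambda}\,|a\rangle$.

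Rotate the plane spanned by $|0\rangle$ and $|s\rangle$ so that $|v\rangle$ becomes $\sqrt{1-\Lambda}\,|0\rangle$. The angle $\phi$ satisfies $\sin^2\phi=\Lambda/(1-\Lambda)$. Then measure the label. With $\gamma=(1-\cos\phi)/\Lambda$, the Kraus operators are
\[
A_0=\sqrt{1-\Lambda}\,I+\frac{iH}{\sqrt{1-\Lambda}},\qquad A_a=i\sqrt{w_a}\,(B_a-\gamma H).
\]
On outcome $a$, apply $G_a$ to $M$. The copies are discarded, so applying $X_a$ as well would not change the learner's state. We may therefore replace $A_a$ by $\sqrt{w_a}\,(I-\gamma B_aH)$. Since $\sum_aw_aB_a=H$, the resulting channel is
\begin{align*}
\xi\mapsto{}&\xi+i[H,\xi]+\frac{H\xi H}{1-\Lambda}-\gamma(H^2\xi+\xi H^2)\\
&+\gamma^2\sum_aw_aB_aH\xi HB_a.
\end{align*}
This equals \eqref{eq:channel}, because
\[
2\gamma-\gamma^2\Lambda=\frac{\sin^2\phi}{\Lambda}=\frac1{1-\Lambda}.
\]
Finally, $\gamma=[(1-\Lambda)(1+\cos\phi)]^{-1}$ lies in $[\frac12,\frac34]$. The last identity then gives $2\gamma-1=\Lambda\big(\gamma^2+\frac1{1-\Lambda}\big)\le2\Lambda$.
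\end{IEEEproof}

The second lemma stores copies in a \emph{counter}, a register $L^2(U(d))$ with normalized Haar measure. A \emph{counting step} applies $g$ to a fresh copy, controlled on the counter's position $g$, and discards the copy. Let $\mathcal P_m\subset L^2(U(d))$ be the space of homogeneous polynomials of degree $m$ in the entries of $g$.

\begin{lemma}[A weakly coupled counter]\label{lem:counter}
(a) Start the counter in a unit vector $f\in\mathcal P_m$ and perform $n$ counting steps on copies of $\rho$. A channel independent of $\rho$ maps the counter to $\Sym(\rho^{\otimes n}\otimes\tau)$, where $\tau$ is a state of $m$ systems that depends only on $f$.

(b) Let $n\ge2$ and $1/n\le\lambda\le\frac14$. One can choose $1\le m\le C_d\lambda^{-1}\ln n$, a unit vector $f\in\mathcal P_m$ and a set $\Omega=\Omega^{-1}\subset U(d)$ such that $|f(g^{-1})|=|f(g)|$ everywhere and $|f|\le1/n$ off $\Omega$. On $\Omega$ one has $g=e^{i\varphi(g)}e^{iY(g)}$, with $\varphi$ real, $Y$ Hermitian, $\|Y\|\le\lambda$ and $Y(g^{-1})=-Y(g)$.
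\end{lemma}

\begin{IEEEproof}
(a) Let $(\mathsf R_hf)(g)=f(gh)$. By the Peter--Weyl theorem, $\mathcal P_N\cong\bigoplus_\alpha V_\alpha\otimes V_\alpha^*$ over the diagrams of (F1), with $\mathsf R$ acting on the factors $V_\alpha$. Let $\mathcal Q_N$ measure $\alpha$ and replace $V_\alpha^*$ by the maximally mixed state on $W_\alpha$; extend it arbitrarily outside $\mathcal P_N$. For a state $\omega$ on $\mathcal P_N$, the output is permutation invariant and
\[
\Tr[\mathcal Q_N(\omega)h^{\otimes N}]=\Tr[\omega\mathsf R_h].
\]

Let $\Phi$ purify $\rho^{\otimes n}$. After $n$ steps the joint wave function is $\Psi(g)=f(g)\,g^{\otimes n}\Phi$. Hence the counter's state $\omega$ is supported in $\mathcal P_N$ with $N=n+m$, and
\begin{align*}
\Tr[\omega\mathsf R_h]&=\int\overline{f(g)}f(gh)\,\big\langle g^{\otimes n}\Phi,(gh)^{\otimes n}\Phi\big\rangle\,dg\\
&=\langle f,\mathsf R_hf\rangle\,(\Tr\rho h)^n.
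\end{align*}
With $\tau=\mathcal Q_m(|f\rangle\langle f|)$, this is $\Tr[(\rho^{\otimes n}\otimes\tau)h^{\otimes N}]$. By (F1), $\mathcal Q_N(\omega)=\Sym(\rho^{\otimes n}\otimes\tau)$.

(b) Put $x(g)=|\Tr g|^2/d^2$, $\delta=(\lambda/2d)^2$ and $\Omega=\{x\ge1-\delta\}$. The eigenvalues $z_i$ of $g$ satisfy $1-x=d^{-2}\sum_{i<j}|z_i-z_j|^2$. On $\Omega$ they therefore lie in an arc of length at most $\lambda$. Let $\varphi$ be their mean phase within this arc, and let $Y$ have the centered phases as its eigenvalues. This gives the stated factorization.

Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and set
\[
f_0(g)=(\det g)^q\,\mathsf T_q\big(x(g)+\delta\big).
\]
On $U(d)$, the product $\det g\cdot\overline{\Tr g}$ is the trace of the adjugate of $g$, which is homogeneous of degree $d-1$. Thus $f_0\in\mathcal P_{dq}$. Off $\Omega$ we have $|f_0|\le1$. On the ball $\|g-I\|\le\sqrt\delta/2$ we have $x\ge1-\delta/2$, so $|f_0|\ge\mathsf T_q(1+\delta/2)\ge\frac12(1+\sqrt\delta)^q$. This ball has measure at least $c_d\delta^{d^2/2}$. Since $\lambda\ge1/n$, some $1\le q\le C_d\lambda^{-1}\ln n$ gives $\|f_0\|\ge n$. Take $f=f_0/\|f_0\|$ and $m=dq$.
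\end{IEEEproof}

We call the $m$ systems of $\tau$ \emph{blanks}. They are shuffled among the copies at unknown positions. The third lemma removes them without knowing $\rho$ or its rank.

\begin{lemma}[Removing the blanks]\label{lem:blanks}
For $n,m\ge1$ there is a channel $\mathcal C$, depending only on $(d,n,m)$, such that for every $\rho\in\D_\kappa$ and every state $\tau$ of $m$ systems,
\[
\big\|\mathcal C\big(\Sym(\rho^{\otimes n}\otimes\tau)\big)-\rho^{\otimes n}\big\|_1\le\frac{C_d\,m}{\kappa\sqrt n}.
\]
\end{lemma}

\begin{IEEEproof}
\emph{The channel.} Let $N=n+m$. Measure the diagram $\alpha$. Split it into its rows longer than $m$, forming $\alpha'$, and its other rows, forming $\alpha''$. Let $l=|\alpha''|$, and output a fixed state if $l>m$. The skew shape $\alpha/\alpha'$ is a translate of $\alpha''$. By the Littlewood--Richardson rule \cite{FH91}, $V_\alpha$ therefore occurs in $V_{\alpha'}\otimes V_\beta$ once if $\beta=\alpha''$ and not at all otherwise. Discard $W_\alpha$, embed $V_\alpha$ in $V_{\alpha'}\otimes V_{\alpha''}$, and discard $V_{\alpha''}$. Append the maximally mixed state on $W_{\alpha'}$, and keep $n$ of the resulting $N-l$ systems. Note that $\mathcal C\circ\Sym=\mathcal C$.

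For $l\le m$, let $\mathcal G_l$ be the sum, over $\alpha$ with $|\alpha''|=l$, of the subspaces where all $N$ systems have diagram $\alpha$ and the first $N-l$ have diagram $\alpha'$. Each summand is $V_\alpha\otimes W_{\alpha'}\otimes W_{\alpha''}$, with $V_\alpha$ embedded as above. On states supported in $\mathcal G_l$, the channel $\mathcal C$ agrees with the following map $\mathcal C_l$: discard the last $l$ systems, apply $\Sym$, and keep $n$ systems. Indeed, the two maps agree on each summand. In $\mathcal C_l$, the partial trace removes coherences between different $\alpha''$, and $\Sym$ removes those between different $\alpha'$.

We may assume $m\le\kappa\sqrt n/(8d)$, since otherwise the claim is trivial. Let $P$ be the support projector of $\rho$ and let $r$ be its rank.

\emph{Step 1: each blank may be taken inside or outside the support.} For a blank $j$, let $L_j=\frac1n\sum_{i\le n}(i\,j)$, and let $\rho^{(j)}$ and $P^{(j)}$ denote $\rho$ and $P$ acting on system $j$. Let $\Phi$ purify $\rho^{\otimes n}\otimes\tau$. The partial expectation of $(i\,j)$ over copy $i$ is $\rho^{(j)}$. So the vectors $((i\,j)-\rho^{(j)})\Phi$, $i\le n$, are mutually orthogonal, and
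\begin{equation}\label{eq:lln}
\|(L_j-\rho^{(j)})\Phi\|\le2/\sqrt n.
\end{equation}
Let $Q_j$ be the spectral projector of $L_j$ on $(\kappa/2,\infty)$. The components of $\Phi$ in the eigenspaces of $\rho^{(j)}$ are multiples of purifications of the same form. Every eigenvalue of $\rho$ is at distance at least $\kappa/2$ from $\kappa/2$. Applying \eqref{eq:lln} and Chebyshev's inequality to each component gives
\[
\|(Q_j-P^{(j)})\Phi\|\le4\sqrt d/(\kappa\sqrt n).
\]
The reflection $2Q_j-I$ commutes with every $h^{\otimes N}$, so by (F1) conjugation by it does not change the symmetrized state. Hence dephasing blank $j$ with respect to $\{P,I-P\}$ changes the symmetrized state by at most $C_d/(\kappa\sqrt n)$. Do this for all $m$ blanks in turn. By convexity, and after permuting the blanks, it suffices to treat $\tau$ supported on $P^{\otimes(m-l)}\otimes(I-P)^{\otimes l}$ for some $l$.

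\emph{Step 2: the channel discards the blanks outside the support.} Consider the tableau (F2) of $\rho^{\otimes n}\otimes\tau$. The first $N-l$ systems lie in the range of $P$, so their boxes lie in the first $r$ rows. By (F3), except with probability $4d/(\kappa^2n)$, the first $n$ boxes already give each of these rows length at least $\kappa n/2>m$. In that case a box $j>N-l$ can enter one of these rows only if $J_j\ge\kappa n/2-d\ge\kappa n/4$.

For $j>N-l$ we have $\rho^{(j)}\Phi=0$, so \eqref{eq:lln} gives $\|J_j\Phi\|\le2\sqrt n+m\le3\sqrt n$. Thus $J_j\ge\kappa n/4$ has probability at most $144/(\kappa^2n)$. If none of these exceptions occurs, the last $l$ boxes form exactly the rows of length at most $m$. The state therefore has weight at least $1-C_dm/(\kappa^2n)$ in $\mathcal G_l$. By the gentle measurement lemma, replacing $\mathcal C$ by $\mathcal C_l$ costs at most $C_d\sqrt m/(\kappa\sqrt n)$.

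\emph{Step 3: the remaining blanks look like copies.} Let $B$ be a remaining blank and $R$ the other remaining blanks. Their state satisfies $\tau_{BR}\preceq d\,P\otimes\tau_R\preceq(d/\kappa)\,\rho\otimes\tau_R$. By (F4), replacing $B$ with an independent copy of $\rho$ changes the symmetrized state by at most $\sqrt{2d/(\kappa n)}$. After at most $m$ replacements the state is $\rho^{\otimes(N-l)}$. Adding the errors of the three steps proves the lemma.
\end{IEEEproof}

\subsection{Proof of the harvesting theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:harvest}]
The bound is trivial if $\lambda<1/n$, so assume $\lambda\ge1/n$. Give each arm a counter in the state $f$ of Lemma~\ref{lem:counter}(b). Extend $\varphi$ and $Y$ by zero outside $\Omega$. Let $H_k$ act as $Y(g_k)$ on copy $k$, where $g_k$ is the position of counter $k$. Put $H=\sum_kH_k$ and $H_S=\sum_{k\in S}H_k$.

\emph{The policy.} Fix a basis $X_1,\dots,X_{d^2}$ of the Hermitian matrices that consists of Hermitian unitaries. Then $Y=\sum_uy_uX_u$ with real coefficients $|y_u|\le b_d\lambda$, for some $b_d\ge1$. Binary expansion gives $y_u=b_d\lambda\sum_{j\ge1}2^{-j}G_{uj}$, with measurable functions $G_{uj}:U(d)\to\{\pm1\}$. Thus $H$ has the form required by Lemma~\ref{lem:round}, with total coefficient $d^2b_d\lambda$ per arm. We have $\Lambda\le\frac14$ if $c_d=1/(4d^2b_d)$.

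In each round, apply Lemma~\ref{lem:round} and multiply each counter by $e^{i\varphi(g_k)}$. After $n$ rounds, decode each counter by Lemmas~\ref{lem:counter}(a) and~\ref{lem:blanks}. Property (a) follows from Lemma~\ref{lem:round}.

\emph{Moments.} Every Kraus operator used during the rounds commutes with the positions $g_k$. Their joint density, averaged over measurement outcomes, therefore remains $\prod_k|f(g_k)|^2$. Let $\xi$ be the state of all counters and fresh copies before any given round. In this state the commuting observables $H_k$ are independent and bounded by $\lambda$. They have mean zero, because $|f|$ is even and $Y$ is odd under $g\mapsto g^{-1}$. With $s=|S|$, it follows that
\[
\Tr\xi H^2\le K\lambda^2,\qquad\Tr\xi H_S^4\le3s^2\lambda^4.
\]
Let $\xi_S$ be the marginal on the counters and copies of $S$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:double}
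\big\|[H_S,[H_S,\xi_S]]\big\|_1\le4(\Tr\xi H_S^4)^{1/2}\le7s\lambda^2.
\end{equation}

\emph{Error in one round.} Trace the arms outside $S$ out of \eqref{eq:channel}. The commutators with $H$ become commutators with $H_S$. In the last sum, the terms with $k(a)\notin S$ vanish. The other terms have total trace norm at most $C_ds\lambda\Tr\xi H^2\le C_dsK\lambda^3$.

By \eqref{eq:double}, replacing $\gamma$ with $\frac12$ costs at most $7\Lambda s\lambda^2\le C_dsK\lambda^3$. What remains is the second-order Taylor polynomial of $e^{iH_S}\xi_Se^{-iH_S}$. Its remainder has trace norm at most $\frac13\|H_S\|\cdot7s\lambda^2\le3sK\lambda^3$. Channels contract the trace norm, so these errors add over rounds. After $n$ rounds, the counters of $S$ are within $C_dsnK\lambda^3$ of the product state obtained by applying $e^{i\varphi(g_k)}e^{iH_k}$ separately to each arm in each round.

\emph{Decoding.} The latter unitary agrees with a counting step on $\Omega$. Both preserve the position, and $f$ has norm at most $1/n$ off $\Omega$. Replacing all $n$ steps by counting steps therefore costs at most $4/n$ per arm. Lemmas~\ref{lem:counter} and~\ref{lem:blanks} then give $\rho_k^{\otimes n}$ up to an error $C_d\ln n/(\kappa\lambda\sqrt n)$ per arm. This proves \eqref{eq:harvest}, and \eqref{eq:tuned} follows by substitution.
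\end{IEEEproof}

\begin{remark}[No cloning takes place]
Each arm emits $n$ copies and the learner ends with $n$. In the ideal counting process, the discarded stream has been rotated by one random unitary $g^{\otimes n}$. This barely changes any single copy, but it blurs the orientation of the whole stream on a scale larger than $n^{-1/2}$.
\end{remark}

\section{Matching bounds for collecting copies}\label{sec:rounds}

Fix $n\ge2$, $\kappa\in(0,1]$ and $\epsilon\in(0,\frac14]$. Consider the task of producing, for each arm $k$, a state within trace norm $\epsilon$ of $\rho_k^{\otimes n}$, on every instance in $\D_\kappa^K$. Let $T_{\mathrm{all}}$ and $T_{\mathrm{coh}}$ be the least numbers of rounds in which $\Pall$ and $\Pcoh$ can do this.

\begin{theorem}[Rounds needed for $n$ copies of each arm]\label{thm:rounds}
We have $Kn/4\le T_{\mathrm{all}}\le Kn$, whereas
\[
\max\Big\{\frac n4,\frac{K\sqrt n}{12}\Big\}\le T_{\mathrm{coh}}\le n+C_dK\sqrt n\,\Big(\frac{\ln n}{\epsilon\kappa}\Big)^4.
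\]
\end{theorem}

\begin{IEEEproof}
\emph{Upper bounds.} The bound $Kn$ is immediate. Let $x=\sqrt n\,(\epsilon\kappa/(C_d\ln n))^4$, with $C_d\ge1$ from \eqref{eq:tuned}. Split the arms into groups of size at most $q=\max\{1,\lfloor x\rfloor\}\ge x/2$, and spend $n$ rounds on each group. If $x\ge1$, then \eqref{eq:tuned} gives error at most $\epsilon$ per arm. If $x<1$, take the copies directly. The total is $n\lceil K/q\rceil\le n+2Kn/x$ rounds.

\emph{Lower bounds.} We track an inner product, as in the adversary method \cite{Ambainis02}. Take unit vectors with $\langle\psi,\psi'\rangle=1-1/n$. Consider two instances in $\{\psi,\psi'\}^K$ that differ only at arm $k$, and use primes for the second. The target states for that arm have overlap at most $1/e$. So the outputs are at trace-norm distance at least $2\sqrt{1-e^{-2}}-\frac12$, and any purifications of them have overlap at most $\frac34$.

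Purify the policy. The inner product of the two runs starts at $1$ and must change by at least $\frac14$. If all discarded copies are retained in the purification, it equals $(1-1/n)^T$. Hence $T\ge n/4$.

Next let $O$ be the plane rotation taking $\psi$ to $\psi'$, so that $\|O-I\|=\theta:=\sqrt{2/n}$. In the second run, apply $O^\dagger$ to every discarded copy of arm $k$. This does not affect the learner. Both runs now use copies of $\psi$, with round unitaries $U$ and $O^\dagger UO$. These agree outside branch $k$, and they differ by at most $2\theta$ on that branch. So round $t$ changes the inner product by at most
\[
2\theta\sqrt{P_t(k)P'_t(k)}\le\theta\big(P_t(k)+P'_t(k)\big).
\]
Thus $\frac12(N_k+N'_k)\ge1/(8\theta)\ge\sqrt n/12$. Average over $\{\psi,\psi'\}^K$ and sum over $k$ to obtain $T\ge K\sqrt n/12$.

For $\Pall$, a round simply appends the pulled arm's state. It changes the inner product by at most $\frac1n\sqrt{P_t(k)P'_t(k)}$. The same averaging gives $T\ge Kn/4$.
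\end{IEEEproof}

Taking $T=n$ shows that $n\ge K^2/144$ is necessary for harvesting with small error per arm. The threshold $n\approx K^2$ in \eqref{eq:tuned} is therefore optimal up to logarithmic factors.

\section{The collapse to full information}\label{sec:collapse}

\begin{theorem}[Collapse]\label{thm:collapse}
Let $\mu:\D\to[0,1]$ be $1$-Lipschitz in trace norm, and let $\Theta\subseteq\D_\kappa$ be nonempty and compact. For all $K,T\ge2$,
\[
0\le\Rcoh(\Theta)-\Rfull(\Theta)\le C_d\,\kappa^{-1}K^{5/4}\,T^{8/17}\ln^{3/2}T.
\]
\end{theorem}

\begin{IEEEproof}
The first inequality follows from $\Pcoh\subseteq\Pfull$. For the second, put $n=\lceil T^{16/17}\rceil$. We may assume $K^2\le n$, since otherwise the bound exceeds $T$. Fix $\pi\in\Pfull$ with worst-case regret $\bar R$ on $\Theta^K$. We build a policy in two stages and stop it at round $T$.

\emph{Screening.} We first remove the clearly bad arms by successive elimination \cite{EMM06}. Fix an informationally complete measurement. By Hoeffding's inequality and the Lipschitz condition, there are estimates $\hat\mu_{k,s}$ from $s$ copies such that, except with probability $1/T$,
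\[
|\hat\mu_{k,s}-\mu_k|\le\epsilon_s:=C_d\sqrt{(\ln T)/s}\qquad(k\le K,\ s\le n).
\]
The exceptional event adds at most $1$ to the regret, so we disregard it.

For $s=1,\dots,n$, pull each active arm once. Then remove every arm whose estimate is more than $4\epsilon_s$ below the largest. A removed arm has gap above $2\epsilon_n$, so optimal arms survive. An arm surviving step $s$ has gap at most $6\epsilon_s$. The regret of this stage is therefore at most $C_dK\sqrt{n\ln T}$. Let $\mathcal A$ be the final active set and $i$ its empirical leader, so that $\Delta_i\le2\epsilon_n$. We condition on the record of this stage.

Let $\rho_-$ minimize $\mu$ on $\Theta$. Define $\tilde\nu\in\Theta^K$ by keeping the states in $\mathcal A$ and replacing all others by $\rho_-$, which the learner can prepare. Its gaps satisfy
\begin{equation}\label{eq:gaps}
\tilde\Delta_k=\Delta_k\ \ (k\in\mathcal A),\qquad\tilde\Delta_k\ge\Delta_k\ge\Delta_i\ \ (k\notin\mathcal A).
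\end{equation}

\emph{Simulation.} Divide the remaining rounds into blocks of length $n$. In each block, harvest the arms of $\mathcal A$ with $\lambda=c_dK^{-1/4}n^{-3/8}$. By \eqref{eq:harvest}, the joint error of a completed block is at most
\[
\eta=C_d\kappa^{-1}K^{5/4}n^{-1/8}\ln n.
\]
In the first block the home arm is $i$. During each later block, run the next $n$ rounds of $\pi$ on the output of the previous block, supplemented by copies of $\rho_-$. In each round, use the arm register of $\pi$ as the home arm, reading labels outside $\mathcal A$ as $i$. By Lemma~\ref{lem:round}, this disturbs neither $\pi$ nor the harvest.

Different blocks are independent. So the stream fed to $\pi$ is within trace norm $T\eta/n$ of a true stream from $\tilde\nu$. On a true stream, \eqref{eq:gaps} bounds the total regret of the home arm by $\bar R$. Every arm visited in this stage has gap at most $6\epsilon_n$. Accounting for the first block, the weight away from home, and the error in the stream, the regret of this stage is at most
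\[
\bar R+6\epsilon_n\big(n+C_dTK\lambda+T^2\eta/n\big).
\]
The three additional terms have orders $n^{1/2}$, $Tn^{-7/8}$ and $T^2n^{-13/8}$, each multiplied by at most $C_d\kappa^{-1}K^{5/4}\ln^{3/2}T$. All three orders are $O(T^{8/17})$. Add the screening cost and take the infimum over $\pi$.
\end{IEEEproof}

Other Lipschitz constants are covered by rescaling $\mu$. For effect rewards the benchmark is a classical quantity. Let $V(K,T)$ be the minimax pseudo-regret for $K$ independent Bernoulli arms when all $K$ rewards are revealed after each round.

\begin{corollary}[Effect rewards, all states]\label{cor:linear}
For every normalized effect in any dimension, and all $K,T\ge2$,
\begin{equation}\label{eq:linear}
V(K,T)\le\Rcoh(\D)\le V(K,T)+CK^{5/4}T^{0.49}.
\end{equation}
Moreover, $V(K,T)=\Theta(\sqrt{T\ln K})$ for $T\ge\ln K$, while $\Rall(\D)=\Theta(\sqrt{KT})$ for $T\ge K$. In particular, $\Rcoh(\D)/V(K,T)\to1$ as $T\to\infty$ with $K$ fixed.
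\end{corollary}

\begin{IEEEproof}
Exponential weights give $V\le\sqrt{(T/2)\ln K}$ \cite{CBL06}. For the reverse bound, give a uniformly random arm mean $\frac12+\Delta$ and the others mean $\frac12$. Let $p_t$ be the probability of playing that arm in round $t$. Comparison with the instance of all fair coins gives $\kl(p_t,1/K)\le4T\Delta^2$, where $\kl$ is the Bernoulli divergence. Since $\kl(\frac34,1/K)\ge c\ln K$, a small constant multiple $\Delta$ of $\sqrt{(\ln K)/T}$ forces $p_t\le\frac34$. Hence $V\ge T\Delta/4$.

Now restrict to mixtures of two eigenvectors of $F$ with eigenvalues $0$ and $1$. Each copy is then a classical bit. A player who has seen all earlier bits can compute the conditional Born weights of any policy in $\Pcoh$ and draw an arm from them. This proves the lower bound in \eqref{eq:linear}. On the same instances, a policy in $\Pall$ is a classical bandit policy, so its minimax regret is at least $c\sqrt{KT}$ \cite{ACFS02}. Measuring $\{F,I-F\}$ and running the policy of \cite{AB09} matches this.

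For the upper bound in \eqref{eq:linear}, apply Proposition~\ref{prop:pre} to the channel that measures $\{F,I-F\}$ and flips the outcome with probability $\kappa=T^{-1/68}/4$. This multiplies all gaps by $1-2\kappa$. The new arms are diagonal qubit states with both eigenvalues at least $\kappa$, and on this class $\Rfull\le V$. Theorem~\ref{thm:collapse} gives
\[
\Rcoh(\D)\le(1+4\kappa)\big(V+CK^{5/4}T^{33/68}\ln^{3/2}T\big).
\]
Since $4\kappa V\le T^{33/68}\sqrt{\ln K}$ and $33/68<0.49$, the claim follows.
\end{IEEEproof}

\section{Finite-time analysis of {\sc Ramsey-Elimination}}\label{sec:finite}

For an effect reward, a single qubit per arm can replace the counter. By Proposition~\ref{prop:pre}, we may assume that arm $k$ emits a classical sign $X_k$ with mean $x_k=2\mu_k-1$. We refine the estimates of all arms in parallel, by iterative phase estimation as in \cite{KLY15}.

\begin{lemma}[Parallel refinement]\label{lem:ramsey}
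Let $\delta\in(0,1]$ and $\beta\in(0,\frac12]$. Suppose the learner has estimates with $|\hat x_k-x_k|\le\delta$ for $K'$ arms. In
\[
C\big(\delta^{-2}+K'\delta^{-1}\big)\ln(1/\beta)
\]
rounds, visiting only these arms, it can compute new estimates, each of which has error at most $\delta/2$ with probability at least $1-\beta$.
\end{lemma}

\begin{IEEEproof}
Put $n=\lceil12\delta^{-2}+2K'\delta^{-1}\rceil$ and $w=1/(2n\delta)$. Then $K'w\le\frac14$ and $6nw^2\le\frac18$. Prepare one qubit $|+\rangle$ per arm. Run Lemma~\ref{lem:round} for $n$ rounds with $H=w\sum_kZ_k\otimes X_k$, where $Z_k$ is the Pauli operator on qubit $k$.

In the joint eigenbasis of the $Z_k$, each round multiplies every matrix entry by a number of modulus at most $1$. Consider an entry $(z,z')$ with $z_k=1=-z'_k$ and $z_j=z'_j$ for $j\ne k$. Put $y=w\sum_{j\ne k}z_jX_j$. The two eigenvalues of $H$ are $y\pm wX_k$, so \eqref{eq:channel} gives the multiplier
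\[
M_z=1+2iwx_k-4\gamma w^2-2\gamma^2w\big(\mathbb E_Xy^2-w^2\big).
\]
Average over uniform $(z_j)_{j\ne k}$. Since $\mathbb E_z\mathbb E_Xy^2=(K'-1)w^2$ and $\gamma\le\frac34$,
\[
\mathbb E_z\big|M_z-e^{2iwx_k}\big|\le2w^2+3w^2+\tfrac98K'w^3\le6w^2.
\]
After $n$ rounds the off-diagonal entry of qubit $k$ is $\frac12\mathbb E_zM_z^n$, and
\[
\big|\mathbb E_zM_z^n-e^{ix_k/\delta}\big|\le6nw^2\le\tfrac18.
\]
A suitable equatorial measurement therefore yields a sign whose mean is within $\frac18$ of $\sin((x_k-\hat x_k)/\delta)$.

Repeat the experiment $\lceil128\ln(2/\beta)\rceil$ times. By Hoeffding's inequality, the average sign is within $\frac14$ of this sine with probability at least $1-\beta$. The argument of the sine lies in $[-1,1]$, where its derivative exceeds $\frac12$. Clipping the average to $[-\sin1,\sin1]$ and inverting determines $x_k$ to within $\delta/2$.
\end{IEEEproof}

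\emph{The policy.} \textsc{Ramsey-Elimination} starts with all arms active and $\hat x_k=0$. In phase $j=0,1,\dots$ it applies Lemma~\ref{lem:ramsey} to the $K_j$ active arms, with $\delta_j=2^{-j}$ and $\beta=T^{-3}$. It then removes every arm whose estimate is more than $\delta_j$ below the largest.

\begin{theorem}[Finite-time regret bound]\label{thm:finite}
For every effect reward, every instance and all $K,T\ge2$, \textsc{Ramsey-Elimination} with horizon $T$ satisfies
\[
R(T)\le C\big(\sqrt{T\ln T}+K\ln^2T\big).
\]
If the best arm $k^\star$ is unique and $\Delta_{\min}$ is the least positive gap, then also
\begin{equation}\label{eq:gapbound}
R(T)\le C\ln T\,\Big(\frac1{\Delta_{\min}}+\sum_{k\ne k^\star}\ln\frac4{\Delta_k}\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Both bounds are trivial if $K>T$. Otherwise, the probability that some refinement fails is at most $KT\beta\le1/T$, which contributes at most $1$ to the regret. Until a failure occurs, optimal arms stay active, and every arm active in phase $j$ has $\Delta_k\le2\delta_j$. So phase $j$ has regret at most $C(\delta_j^{-1}+K_j)\ln T$.

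For the first bound, sum this over the phases with $\delta_j\ge\sqrt{(\ln T)/T}$. All later rounds together cost at most $2\sqrt{T\ln T}$.

For the second, only phases with a suboptimal active arm contribute. In such a phase $\delta_j\ge\Delta_{\min}/2$, and $K_j$ is at most twice the number of suboptimal active arms. Arm $k$ is active in at most $\log_2(4/\Delta_k)$ phases. Summing gives \eqref{eq:gapbound}.
\end{IEEEproof}

\begin{corollary}[Minimax rate]\label{cor:rate}
For a normalized effect and $K,T\ge2$ with $T\ge K^2\ln^3T$, we have $\Rcoh(\D)=\Theta(\sqrt{T\ln K})$, with absolute constants.
\end{corollary}

\begin{IEEEproof}
The lower bound is in Corollary~\ref{cor:linear}. If $T\le K^{125}$, Theorem~\ref{thm:finite} gives regret $O(\sqrt{T\ln T})=O(\sqrt{T\ln K})$. If $T>K^{125}$, the remainder in \eqref{eq:linear} is $O(\sqrt T)$.
\end{IEEEproof}

\begin{remark}[The quantum-memory floor needs classical routing]
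Restarting with horizons $2^{2^i}$ gives a single policy that satisfies \eqref{eq:gapbound} for all $T\ge2$. Take Bernoulli arms, one with mean $\frac12$ and the others with mean $\frac12-\Delta$. By \cite[Theorem~5]{Ng26}, every consistent policy in $\Pall$ has $\liminf_TR(T)/\ln T\ge(K-1)/(4\Delta)$ on this instance. The coefficient in \eqref{eq:gapbound} is at most $C(\Delta^{-1}+K\ln(4/\Delta))$. For large $K$ and sufficiently small $\Delta$, it is smaller by a factor of order $K$.
\end{remark}

\subsection{Reusable oracles}

Buchholz, K\"ubler and Sch\"olkopf \cite{BKS24} consider the oracles $O_t|k,b\rangle=|k,b\oplus b_{k,t}\rangle$. The bits $b_{k,t}$ are independent Bernoulli variables with means $\mu_k$, and the index $t$ is chosen classically. For means bounded away from $0$ and $1$, they prove that best-arm identification needs $\Omega(\sum_{k\ne k^\star}\Delta_k^{-2})$ calls if each $O_t$ may be called only once. Their Conjecture~1 states that $\Omega\big((\sum_{k\ne k^\star}\Delta_k^{-4})^{1/2}\big)$ calls are needed if the oracles may be reused.

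\begin{corollary}[The reusable-oracle conjecture is false]\label{cor:bks}
For $\epsilon\in(0,\frac12)$ there is an algorithm that calls each $O_t$ at most twice and has the following guarantee. On every instance with a unique best arm, with probability at least $1-\epsilon$, it returns that arm after at most
\[
C\big(\Delta_{\min}^{-2}+K\Delta_{\min}^{-1}\big)\ln\frac{K\ln(4/\Delta_{\min})}{\epsilon}
\]
calls. For fixed $\epsilon$ and all positive gaps equal to $1/K$, this is $O(K^2\ln K)$, whereas the conjectured lower bound has order $K^{5/2}$.
\end{corollary}

\begin{IEEEproof}
Each round in Lemma~\ref{lem:ramsey} applies either the identity or $(I+iZ_kX_k)/\sqrt2$ in the branch that visits arm $k$. Implement round $t$ by calling $O_t$, applying this diagonal unitary, and calling $O_t$ again to erase the bit. Run the elimination with $\beta=\epsilon/(2K(j+1)^2)$ in phase $j$, until one arm remains. With probability at least $1-\epsilon$ no refinement fails. In that case only the best arm survives the first phase with $\delta_j<\Delta_{\min}$. Summing the phase lengths gives the bound.
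\end{IEEEproof}

The second call is essential, by the one-call lower bound of \cite{BKS24}. In our model a single visit suffices because the learner chooses the interaction $U_k$.

\section{Discussion}\label{sec:disc}

The results of \cite{Ng26} show that the choice of single-copy measurement is worth nothing at leading order. Theorems~\ref{thm:harvest} and~\ref{thm:collapse} show that coherence in the choice of arm removes, at leading order, the whole minimax cost of bandit feedback. This holds even when the arms emit classical bits. For quantum arms the learner recovers the states themselves. Hence, for each fixed instance, any collective measurement on all $KT$ copies can be reproduced with vanishing error.

The assumptions matter. The route must not be recorded during a round, regret is the Born-weighted pseudo-regret, and the memory is noiseless. We have not tracked the dependence on $d$ or the gate complexity of the decoder.

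\begin{openproblem}
For fixed $d$ and $\kappa$, Theorem~\ref{thm:rounds} locates the threshold for small error \emph{per arm} at $T\approx K^2$. For small \emph{joint} error over all arms, \eqref{eq:tuned} requires $T\gg K^{10}$ up to logarithmic factors. Determine the threshold for joint harvesting.
\end{openproblem}

\end{document}
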